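# Eliciting a Quantile When Output Is Observed Coarsely

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-neutral manager knows the distribution $F$ of his firm's output. A center wants to learn in which of $n$ brackets the $r$-quantile of $F$ lies. It can only compare output with $k\ge1$ marks, which it sets, without randomization, after hearing the manager. We find the largest $n$ for which a bonus scheme works for every $F$, mass points and gaps included. It is $2k+1$ if the manager only names a bracket, $3\cdot2^{k-1}$ if he chooses among finitely many messages, and $3^k$ if messages are unrestricted. A second part treats more general observations, exact elicitation, and the case of positive densities, where the first two bounds remain valid and the third does not.

## Introduction

A planning center wants the manager of a firm to reveal the output level $x^*$ at which the distribution function of output reaches a given value $r$. Weitzman [1] proposed a bonus that makes the true answer optimal, and Thomson [2] found all such bonuses. Thomson also asked whether the center could do with less than an exact measurement of output. He observed (Part II, item 5) that it is not enough to know whether output exceeded the announced level.

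How much, then, is enough? Suppose the center may check output against only $k$ marks. If the manager simply answers the question, the precision of his answer can grow only linearly with $k$. We show that it can grow exponentially if he may add information for which the center has no direct use. For deterministic schemes that must work for every distribution, Part I gives the exact limits.

Part II shows that, under the same requirement, the center must observe $\log_2\log_2 n+O(1)$ bits about output to distinguish $n$ brackets, whatever form the observation takes. For output in $[0,1]$, finitely many marks per message never elicit $x^*$ exactly. Yet there is an exact scheme that needs at most $2+\log_2\Lambda$ comparisons on average when output has a density bounded by $\Lambda$.

The later characterizations of quantile scores [3, 4, 5], and the finite version of Lambert and Shoham [6], concern schemes in which the message is the answer. Ehm et al. [7] represent such scores as mixtures of bets on single marks. A center able to randomize can therefore use one random mark; see also Kiefer [8] and Demuynck [9]. As in [2], we allow no randomization. Schlag and van der Weele [10] use a deterministic two-mark bonus to elicit a different object, a most likely interval. Auxiliary reports are central to elicitation complexity [11], which counts the numbers reported. Azrieli et al. [12] ask what a fixed experiment can elicit, and Li and Yang [13] limit the number of performance categories under moral hazard. We know of no earlier bounds for quantile elicitation when the coarse observation may depend on an arbitrary message.

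## I. The number of brackets that k marks can distinguish

Fix $r\in(0,1)$. Output $y\ge0$ has an arbitrary distribution function $F$. The *bet at $t$* and its expected value are
$$\beta_t(y)=\mathbf 1\{y\le t\}-r,\qquad z(t)=F(t)-r .$$
Cutoffs $0<t_1<\dots<t_{n-1}$, with $t_0=-\infty$ and $t_n=+\infty$, divide output into $n\ge2$ *brackets* $(t_{i-1},t_i]$. An interval $(a,b]$ is *correct* if $z(a)\le0\le z(b)$. For continuous, strictly increasing $F$ this says that $a\le x^*\le b$.

A *scheme* is a set of messages. Each message names a bracket and carries a *schedule* $H$, a bounded Borel function of $y$ giving the bonus. A message, or its schedule, is *best* if it maximizes the expected bonus. The scheme *locates* $x^*$ if, for every $F$, a best message exists and every best message names a correct bracket. It is *direct* if there is exactly one message for each bracket.

A schedule has *at most $k$ marks* if it is a constant plus a linear combination of $k$ bets. The marks need not be cutoffs, and they may vary with the message.

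To prove impossibility we choose one point $y_i$ in each bracket and use only the simplex $\Delta$ of *beliefs* $p=(p_1,\dots,p_n)$ on these points. We then write $H(i)$ for $H(y_i)$.

**Step 1.** *A direct scheme with at most $k$ marks can locate $x^*$ if and only if $n\le2k+1$.*

*Proof:* Let $H_i$ be the schedule for bracket $i$. If $n\le 2k+1$, put $H_i-H_{i+1}=\beta_{t_i}$ and $H_{\min(k+1,n)}=0$. Each schedule has at most $k$ marks. Comparing a best message $i$ with its neighbors gives $z(t_{i-1})\le0\le z(t_i)$.

Conversely, take a belief with full support and $z(t_i)=0$. Arbitrarily near it are beliefs at which only bracket $i$ is correct, and others at which only bracket $i+1$ is. So $H_i$ and $H_{i+1}$ have the same expectation at every such belief. Hence $H_i-H_{i+1}=w_i\beta_{t_i}$ on $y_1,\dots,y_n$, and the nearby beliefs show that $w_i>0$. Therefore
$$H_1-H_n\ \text{ is strictly decreasing on } y_1,\dots,y_n. \tag{1}$$
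The two schedules have at least $n-1$ marks between them. ∎

We now build schemes out of pieces. A *block* $(a,b]$ is a union of consecutive brackets. A *menu* for it is a set of messages naming brackets of the block, with uniformly bounded schedules, such that:

- a best message exists for every $F$;
- whenever the block is correct, every best message names a correct bracket.

A menu for the block of all brackets locates $x^*$. We use the same letter for a menu and for its *value*, the highest expected bonus it offers. The menu $g+R$ is obtained by adding the function $g$ to every schedule of $R$.

A *right menu of order $d$ and height $h>0$* is a menu $R$ each of whose schedules is a multiple of $\beta_a$ plus a schedule with at most $d$ marks, and such that for all $F$
$$\operatorname{sign}R=\operatorname{sign}(-z(a)),\qquad R\le h\max(-z(a),0). \tag{2}$$
Here $\operatorname{sign}0=0$. A *left menu* $L$ is defined in the same way, with $\beta_b$ in place of $\beta_a$ and $z(b)$ in place of $-z(a)$.

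**Step 2.** *Let the blocks $A=(a,c]$, $B=(c,c']$, $C=(c',b]$ have left menus $L_A,L_B$ and right menus $R_B,R_C$, all of order $d$ and height $h$. Then the union of*
$$W_1=h\beta_c+L_A,\quad W_2=h\beta_c+R_B,\quad W_3=-h\beta_{c'}+L_B,\quad W_4=-h\beta_{c'}+R_C$$
*is a menu for $(a,b]$ with at most $d+1$ marks.*

*Proof:* The count of marks is immediate. Suppose $(a,b]$ is correct. We must show that $W_i$ contains a best message only when its own block is correct.

By (2), $W_1<W_2$ if $z(c)<0$, and $W_4<W_3$ if $z(c')>0$. This deals with $W_1$ and $W_4$.

If $z(c')<0$, then $z(c)<0$ too, and (2) gives $W_2\le0<W_4$ and $W_3<W_4$. If $z(c)>0$, then likewise $W_3\le0<W_1$ and $W_2<W_1$. So $W_2$ and $W_3$ contain a best message only when $B$ is correct. ∎

**Step 3.** *A block of $2^d$ brackets has finite right and left menus of order $d$ and height $3^d$. Hence $3\cdot2^{k-1}$ brackets have a finite menu with at most $k$ marks.*

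*Proof:* For one bracket $(a,b]$, use the single schedule $-\beta_a$ as right menu and $\beta_b$ as left menu.

For $d\ge1$, split the block into halves $A=(a,c]$ and $C=(c,b]$, whose menus have height $h=3^{d-1}$. Put $g=-h(\beta_a+\beta_c)$ and
$$R=R_A\ \cup\ (g+L_A)\ \cup\ (g+R_C).$$
The schedules have the form required for order $d$. The last two parts are worth at most $-hz(a)$ if $z(c)\ge0$. If $z(c)<0$, they are worth at most $-hz(a)-2hz(c)\le-3hz(a)$. Together with (2) for $R_A$, this gives (2) for $R$ with height $3h$.

Suppose the block is correct. If $z(c)=0$, both halves are correct. If $z(c)>0$, then $A$ is correct and the third part is worth less than the second. If $z(c)<0$, then $C$ is correct, and the third part is worth more than the second and more than $-hz(a)\ge R_A$. In every case a best message comes from the menu of a correct half.

The left menu is the mirror image, $L_C\cup(g'+R_C)\cup(g'+L_A)$ with $g'=h(\beta_b+\beta_c)$. The last assertion follows from Step 2. ∎

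**Step 4.** *If a block has a menu with at most $d$ marks, it has right and left menus of order $d$ and height $2$. Hence $3^k$ brackets have a menu with at most $k$ marks.*

*Proof:* We let the manager choose a stake at a quadratic cost, as in the quadratic scoring rule (see Savage [14]). By a positive affine change, assume that the schedules of the given menu $W$ take values in $[-2,-1]$. A new message consists of a number $s\in[0,1]$ and an old message with schedule $H$. It pays
$$-(1+s)\beta_a+s^2H .$$
It names the old bracket if $s>0$, and the first bracket of the block if $s=0$.

Put $\tau=-z(a)$. If $\tau\le0$, the only best choice of $s$ is $0$, and the value is $\tau$. When $\tau=0$ the first bracket is correct, and when $\tau<0$ the block is not correct. If $\tau>0$, the best choice is $s=\tau/(2|W|)>0$ together with a best old message, and the value lies in $(\tau,2\tau]$. So we have a right menu.

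For the left menu use $(1+s)\beta_b+s^2H$, naming the last bracket if $s=0$. A single bracket has a menu with no marks, so the last assertion follows from Step 2 by induction. ∎

To show that these constructions are optimal, fix a scheme that locates $x^*$, and let $V(p)$ be its value at $p\in\Delta$. As a finite supremum of linear functions, $V$ is convex and lower semicontinuous. A finite convex function on a polytope is upper semicontinuous [15, Theorem 10.2], so $V$ is continuous.

A condition on $H$ is *locked at $p$* if every best schedule at every belief in some neighborhood of $p$ satisfies it. It is then locked at all nearby beliefs as well.

If $p_i>0$ and $j\ne i$, the *move $i\to j$* shifts mass $\varepsilon$ from $i$ to $j$ and produces a belief $p^\varepsilon$. By convexity, $V(p^\varepsilon)-V(p)$ has the same sign for all small $\varepsilon>0$. We call the move *falling*, *flat* or *rising* according as this sign is negative, zero or positive. All moves below are taken sufficiently small.

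A belief $p$ *straddles* a pair of indices $a<b$ if $p_a>0$, $p_b>0$, $p_j=0$ for $a<j<b$, and $p_1+\dots+p_a=r$. The correct brackets are then exactly $a,\dots,b$. For $a<j<b$, a move to $j$ from a point $i\le a$ yields a belief straddling $(j,b)$. A move to $j$ from a point $i'\ge b$ yields one straddling $(a,j)$.

**Step 5.**

*a) If $i\to j$ is falling, $H(j)<H(i)$ is locked at $p$. If it is rising, $H(j)>H(i)$ is locked at $p^\varepsilon$. In both cases $H(j)\neq H(i)$ is locked at $p^\varepsilon$.*

*b) If $i\to j$ is flat, every best schedule at $p$ has $H(j)\le H(i)$. The best messages at $p^\varepsilon$ are exactly the best messages at $p$ with $H(j)=H(i)$.*

*c) If $p$ straddles $(a,b)$, the equality $H(a)=H(b)$ is not locked at $p$.*

*d) Let $p$ straddle $(a,b)$, and let $i\le a<j<j'<b\le i'$ with $p_i,p_{i'}>0$. Suppose $i\to j'$, $i'\to j$ and $i'\to j'$ are flat at $p$. Then, after the move $i'\to j'$, the move $i\to j$ is not flat.*

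*Proof:* If $H$ is best at $q$ and $q^\varepsilon\in\Delta$, with $\varepsilon$ of either sign, then
$$V(q^\varepsilon)\ge V(q)+\varepsilon\,(H(j)-H(i)). \tag{3}$$

a) If $V(p^\varepsilon)<V(p)$ for a fixed $\varepsilon\in(0,p_i)$, then $V(q^\varepsilon)<V(q)$ for all $q$ near $p$, and (3) applies. If the move is rising, convexity gives $V(p^{\varepsilon/2})<V(p^\varepsilon)$, so $j\to i$ is falling at $p^\varepsilon$.

b) The first claim is (3) at $p$. At $p^\varepsilon$ we can move in both directions without changing $V$, so (3) gives $H(j)=H(i)$ for each best schedule there. A schedule with this property earns the same at $p$ and $p^\varepsilon$, so it is best at one exactly when it is best at the other.

c) After the move $a\to b$ only bracket $b$ is correct, and after $b\to a$ only bracket $a$ is. If the equality were locked, a best schedule at either of these beliefs would earn the same at the other. The two values would be equal, and one message would be best at both.

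d) Suppose the last move is flat, and take a message that is best after both moves. By b), it is best at $p$ and has $H(j)=H(i)$ and $H(j')=H(i')$. By b) again, $H(j')\le H(i)$ and $H(j)\le H(i')$. So all four numbers are equal.

The message is therefore best after the single move $i\to j'$ from $p$, and also after the single move $i'\to j$. These two beliefs straddle $(j',b)$ and $(a,j)$, and no bracket is correct for both. ∎

Say that $p$ *forces $k$ changes on $[a,b]$* if there are beliefs arbitrarily near $p$ at which some best schedule has $H(l)\ne H(l+1)$ for at least $k$ indices $l$ with $a\le l<b$. Such a schedule needs $k$ marks. Step 5a) gives the following rule, and its mirror image for moves from $b$.

(4) *Let $p$ straddle $(a,b)$, and let $a<j<b$. If $a\to j$ is not flat, and $p^\varepsilon$ forces $k$ changes on $[j,b]$ for all small $\varepsilon$, then $p$ forces $k+1$ changes on $[a,b]$.*

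**Step 6.** *If $p$ straddles $(a,b)$ and $b-a\ge3^k$, then $p$ forces $k+1$ changes on $[a,b]$.*

*Proof:* For $k=0$ this is Step 5c). For $k\ge1$, put $j=a+3^{k-1}$ and $j'=a+2\cdot3^{k-1}$. Each of $[a,j]$, $[j,j']$ and $[j',b]$ has length at least $3^{k-1}$.

If one of $a\to j'$, $b\to j$, $b\to j'$ is not flat, apply (4) and the induction hypothesis. Otherwise make the move $b\to j'$. By Step 5d) the move $a\to j$ is now not flat, and it yields a belief straddling $(j,j')$. Again (4) and the induction hypothesis apply. ∎

**Step 7.** *Let the scheme be finite and $k\ge1$. If $p$ straddles $(a,b)$ and $b-a\ge3\cdot2^{k-1}$, then $p$ forces $k+1$ changes on $[a,b]$.*

*Proof:* In a finite scheme, every message that is best at a belief near $p$ is best at $p$. Say that a belief straddling $(a,b)$ is *capped at $b$* if every best schedule attains its maximum over $a,\dots,b$ at $b$. Define *capped at $a$* likewise. We first prove:

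(5) *If $p$ is capped at $a$ or at $b$, and $b-a\ge2^k$ with $k\ge0$, then $p$ forces $k+1$ changes on $[a,b]$.*

The case $k=0$ is Step 5c). Let $k\ge1$, suppose by symmetry that $p$ is capped at $b$, and put $j=a+2^{k-1}$. If some move $a\to i$ with $a<i\le j$ is not flat, it yields a belief straddling $(i,b)$ and capped at $b$. We conclude by (4) and induction.

Otherwise, by Step 5b), the move $b\to j$ yields a belief $p'$ straddling $(a,j)$ and capped at $a$. If this move were flat, every best schedule at or near $p'$ would satisfy
$$H(j)=H(b)\ge H(a)\ge H(j),$$
contrary to Step 5c). So it is not flat, and (4) and induction complete the proof of (5).

We prove the statement itself by induction, the case $k=1$ being part of Step 6. Let $k\ge2$, $c=a+3\cdot2^{k-2}$ and $j=a+2^k$. Then $c<j$ and $b-j\ge2^{k-1}$.

Suppose some move $a\to i$ with $a<i\le c$, or $b\to i$ with $c\le i<b$, is not flat. It leaves an interval of length at least $3\cdot2^{k-2}$, and we conclude by (4) and induction.

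Assume then that all these moves are flat. Every best schedule at $p$ has $H(i)\le H(b)$ for $c\le i\le b$. If some move $a\to i$ with $c<i\le j$ is not flat, it yields a belief straddling $(i,b)$ and capped at $b$. This forces $k$ changes by (5), and (4) adds one more.

In the remaining case all moves $a\to i$ with $a<i\le j$ are flat. The move $b\to j$ then yields a belief straddling $(a,j)$ and capped at $a$, which forces $k+1$ changes by (5). ∎

Apply Steps 6 and 7 to the belief with $p_1=r$ and $p_n=1-r$. They show that the numbers of brackets in Steps 3 and 4 cannot be exceeded. Smaller numbers are handled by subdividing brackets, since a bracket containing a correct interval is correct. We have proved:

**Proposition.** *Let $0<r<1$ and $k\ge1$. A scheme with at most $k$ marks per message that locates $x^*$ among $n$ given brackets, for every distribution of output, exists*

*a) among direct schemes if and only if $n\le2k+1$;*

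*b) among schemes with finitely many messages if and only if $n\le3\cdot2^{k-1}$;*

*c) among all schemes if and only if $n\le3^k$.*

*In each case the bonuses can be taken to be uniformly bounded.*

**Remark.** With ten marks the three limits are 21, 1,536 and 59,049. The gain already appears with two marks. Writing $\beta_i$ for $\beta_{t_i}$, Step 3 gives the following scheme for six brackets, up to scale and repetition.

| Bracket | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Schedule | $\beta_1+2\beta_2$ | $2\beta_2$ | $\beta_2$ or $\beta_3-\beta_4$ | $\beta_2-\beta_3$ or $-\beta_4$ | $-2\beta_4$ | $-2\beta_4-\beta_5$ |

It escapes the bound for direct schemes because each middle bracket can be named in two ways.

## II. Other observations, other distributions

### 1) The smallest possible error

Call $x$ an *$r$-quantile* if $F(x-)\le r\le F(x)$. Let output lie in $[0,1]$, and let messages name numbers. The *error* of a scheme is the supremum, over all $F$ and all best messages, of the distance from the named number to the set of $r$-quantiles. Best messages are still required to exist.

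*With at most $k\ge1$ marks, the smallest error is exactly $1/(2N)$, where $N=3^k$ for unrestricted schemes and $N=3\cdot2^{k-1}$ for finite ones.*

To attain it, use $N$ equal brackets and name midpoints. The closure of a correct bracket contains an $r$-quantile.

If the error were smaller, round each named number to a nearest point of $\{0,1/N,\dots,1\}$. For a belief on these points the $r$-quantiles form an interval with ends among them, so the rounded answer is an $r$-quantile. This would locate $x^*$ among $N+1$ points, contrary to Step 6 or Step 7.

### 2) Observations other than comparisons

Suppose the center may divide outputs into any $K$ Borel classes, depending on the message, and learn the class of $y$. The only restriction is then that each schedule takes at most $K$ values.

*The least $K$ for which some scheme locates $x^*$ among $n$ brackets, for every distribution, satisfies*
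$$\tfrac14\log_6 n\le K\le\lceil\log_3n\rceil+1 .$$
*For direct schemes it satisfies $\sqrt n\le K\le2\lceil\sqrt n\,\rceil$.*

Auxiliary messages thus reduce the number of bits observed from $\frac12\log_2n+O(1)$ to $\log_2\log_2n+O(1)$.

For direct schemes, (1) gives $K^2\ge n$. Conversely, let $q=\lceil\sqrt n\,\rceil$, and pay
$$ri-\max(i-j,0)-(j\bmod q)$$
when bracket $i$ is named and output falls in bracket $j$. Then $H_i-H_{i+1}=\beta_{t_i}$, as in Step 1. Each $H_i$ takes at most $q$ values for $j\ge i$ and at most $q$ values for $j<i$.

For general schemes the upper bound follows from the Proposition. The lower bound needs a new argument, since a schedule may return to a value it has already taken. A *configuration* consists of:

- a belief $p$ straddling $(a,b)$, and a set $S$ of indices strictly between $a$ and $b$;
- a left list $i_1,\dots,i_\ell$ of points $\le a$ with positive mass, such that $H(i_1)<\dots<H(i_\ell)$ is locked at $p$;
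- an integer $\alpha\in[0,\ell]$ such that $H(j)<H(i_u)$ is locked at $p$ for all $j\in S$ and $u>\alpha$;
- a right list $i'_1,\dots,i'_{\ell'}$ of points $\ge b$, and an integer $\alpha'$, with the same properties.

Its *rank* is $\alpha+\alpha'+2(K-\ell)+2(K-\ell')$. This is nonnegative because $\ell,\ell'\le K$. Let $T(\rho)$ be the largest $|S|$ among configurations of rank at most $\rho$, or zero if there are none. Call $j\in S$ *left-flat* if $\alpha\ge1$ and $i_\alpha\to j$ is flat, and define *right-flat* likewise. We claim:

(6) *In a configuration of rank at most $\rho$, at most $2T(\rho-1)+1$ points of $S$ are not left-flat.*

If $\alpha=0$ and $S$ is nonempty, move mass from $a$ to the least point of $S$. Transfer that point to the start of the left list and set $\alpha=1$. The rank falls by one, so $|S|\le T(\rho-1)+1$.

Let $\alpha\ge1$. Keep only the points $j$ for which $i_\alpha\to j$ is falling. By Step 5a) we may then lower $\alpha$ by one, so there are at most $T(\rho-1)$ of them. Next keep instead only the points for which the move is rising, and make the move to the least of them. By Step 5a) that point can be transferred to the list, just after $i_\alpha$. Raising both $\ell$ and $\alpha$ by one lowers the rank by one, so there are at most $T(\rho-1)+1$ such points. This proves (6), and the same holds on the right.

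Let $S_0$ be the set of points that are both left-flat and right-flat. If it is nonempty, let $j'$ be its greatest point and make the move $i'_{\alpha'}\to j'$. With the set $S_0\setminus\{j'\}$ and the same lists we get a configuration of the same rank. By Step 5d) none of its points is left-flat, so $|S_0|\le2T(\rho-1)+2$ by (6).

Altogether $T(\rho)\le6T(\rho-1)+4$. Since $T(-1)=0$, we get $T(\rho)<6^{\rho+1}$. Now take $p_1=r$, $p_n=1-r$, the lists $(1)$ and $(n)$, $\alpha=\alpha'=1$, and $S=\{2,\dots,n-1\}$. The rank is $4K-2$, so $n-2<6^{4K-1}$ and $n\le6^{4K}$.

### 3) Exact elicitation with few comparisons on average

*For output in $[0,1]$ there is a bounded scheme such that, for every $F$, a best message exists and every best message names an $r$-quantile. If $F$ has a density bounded by $\Lambda$, the center can compute the bonus with at most $2+\log_2\Lambda$ successive comparisons on average.*

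We iterate the device of Step 4. A message is a sequence $(\sigma_d,s_d)_{d\ge1}$ with $\sigma_d=\pm1$ and $s_d\in[0,\frac12]$. Let $J_0=[0,1]$, and let $c_d$ be the midpoint of $J_{d-1}$. Let $J_d$ be the part of $J_{d-1}$ where $y\le c_d$ if $\sigma_d=1$, and the part where $y>c_d$ otherwise. The schedule is
$$H=\sum_{d\ge1}(s_1\cdots s_{d-1})^2\,\big[\sigma_d(1+s_d)\beta_{c_d}-3s_d^2\big].$$
The message names $c_d$ for the first $d$ with $s_d=0$. If there is no such $d$, it names the common point of the closures of the $J_d$.

The series converges uniformly, so the expected bonus is continuous on the compact product space of messages, and a best message exists. Let $G(J)$ be the value when the construction starts from an interval $J$, with midpoint $c$ and halves $J^{\pm1}$. Then $0\le G(J)\le\frac32\sum_{d\ge0}4^{-d}=2$, and
$$G(J)=\max_{\sigma,s}\ \big[\sigma(1+s)z(c)+s^2\,(G(J^\sigma)-3)\big].$$

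If $z(c)=0$, a best message has $s=0$ and names $c$, which is an $r$-quantile. If $z(c)\ne0$, it has $\sigma=\operatorname{sign}z(c)$ and $s>0$, so its continuation must also be best. If this goes on forever, the ends $a_d,b_d$ of $J_d$ satisfy $F(a_d-)\le r\le F(b_d)$ for all $d$. Their common limit is then an $r$-quantile.

The center compares $y$ with $c_1,c_2,\dots$ and stops as soon as $y\notin J_d$. All later marks lie inside $J_d$, so all later bets are then settled. The expected number of comparisons is
$$\sum_{d\ge0}\Pr(y\in J_d)\le\sum_{d\ge0}\min(1,\Lambda2^{-d})\le2+\log_2\Lambda .$$
For the last inequality write $\Lambda=2^u\theta$, with $u$ an integer and $1\le\theta<2$. The sum is $u+1+\theta$, and $\theta-1\le\log_2\theta$.

By contrast, in a scheme of Thomson's with unique best answers, the difference between the schedules for two answers is a.e. strictly monotone between them. At most one answer can therefore have a schedule with countably many values.

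### 4) Case of positive densities

Suppose the scheme need only work for distributions with an everywhere positive density.

*For finite schemes, and in particular direct ones, the lower bounds of the Proposition and of item 2 are unchanged.*

Discard the messages that are best for no positive density. Choose $y_i$ in a subset $E_i$ of bracket $i$ that has finite positive measure and on which all schedules are constant. This is possible since there are finitely many schedules, each with finitely many values. A belief $p$ gives the same expected bonuses and correct brackets as the density $g$ that spreads each $p_i$ evenly over $E_i$.

Take a message that is best at $p$ among those remaining. It is also best at some positive density $f$, hence at the positive density $(1-\varepsilon)g+\varepsilon f$. Its bracket is correct there, and letting $\varepsilon\to0$ shows that it is correct at $p$. So the remaining messages locate $x^*$ on all of $\Delta$, which is all that our proofs used.

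*With countably many messages, on the other hand, a bounded scheme with four marks handles any number of brackets for all positive densities.*

Let $\mu>0$ be the smallest probability of a bracket, and write $z_i=z(t_i)$. Suppose first that the center knows that $\mu\ge\delta$. With $M=3/\delta$, it offers

- $(i,0)$, for $0\le i\le n-1$, which pays $-M^i\beta_{t_i}$ and names bracket $i+1$;
- $(i,1)$, for $0\le i\le n-2$, which pays $-M^i\beta_{t_i}-\beta_{t_{i+1}}$ and names bracket $i+2$.

A best message earns at least $r$, so its index has $z_i<0$. If $i=n-1$, its bracket is therefore correct. If $i\le n-2$, then $z_{i+2}>0$, since otherwise $(i+1,0)$ would earn at least $M^{i+1}\delta>M^i+1$. The choice between $(i,0)$ and $(i,1)$ is governed by the sign of $z_{i+1}$, so the named bracket is correct. Rescale this finite scheme to have bonuses in $[-1,1]$, and call it $W_\delta$.

Now let the manager supply $\delta$ himself. He announces $s\in\{\frac12,\frac14,\dots\}$, a bracket $I$, and a message of $W_{s/4}$ with schedule $H$. This last message determines the bracket named. He is paid
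$$2(1-s)\,\mathbf 1\{y\notin I\}-(1-s)^2+\tfrac{s^2}{100}H(y),$$
which has at most four marks.

Given $s$, he picks a least likely bracket $I$ and a best $H$. He then earns $(1-\mu)^2-(s-\mu)^2$, up to an error of at most $s^2/100$. The shortfall from $(1-\mu)^2$ is at most $0.26\mu^2$ when $\mu/2<s\le\mu$. It tends to $\mu^2$ as $s\to0$, and exceeds $8\mu^2$ when $s>4\mu$. So a best $s$ exists, every best $s$ has $s/4\le\mu$, and the named bracket is correct.

The bound $3^k$ thus depends on allowing brackets of probability zero.

### 5) Finitely many marks never give the exact quantile

*No scheme in which each schedule has finitely many marks elicits $x^*$ exactly for all continuous positive densities on $[0,1]$. This holds even if the number of marks and the size of the bonus are unbounded across messages.*

This extends Thomson's observation from one mark at the announced level to any finite set of marks and any messages.

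Suppose there is such a scheme. Let $U$ be the set of these densities, an open set in the affine space of continuous functions with integral one, under the supremum norm. For $f\in U$ fix a best schedule $H_f$. Almost everywhere it is a constant plus $\sum_{i\le k(f)}w_i\beta_{c_i}$, with distinct marks $c_i\in(0,1)$ and stakes $w_i\neq0$. For $\varphi\in C^1_c(0,1)$ with $f+\varphi'\in U$, the value $V$ satisfies
$$V(f+\varphi')-V(f)\ \ge\ \int H_f\,\varphi'\ =\ \sum_i w_i\varphi(c_i). \tag{7}$$

We use two standard facts [16, Proposition 3.3 and Theorem 1.20]. A finite lower semicontinuous convex function on an open convex subset of a Banach space is continuous. If the space is separable, it is Gâteaux differentiable on a dense $G_\delta$ set (Mazur's theorem). Let $D$ be this set for $V$.

**a) The marks are locally stable.** By (7), for small $\varepsilon>0$,
$$\frac{V(g)-V(g-\varepsilon\varphi')}{\varepsilon}\le\int H_g\varphi'\le\frac{V(g+\varepsilon\varphi')-V(g)}{\varepsilon}.$$
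Hence $\int H_g\varphi'\to\int H_f\varphi'$ as $g\to f\in D$. Taking $\varphi$ supported near one mark, we see that each neighborhood of a mark of $H_f$ contains a mark of $H_g$ for $g$ near $f$. So $k(\cdot)$ is lower semicontinuous on $D$.

By Baire's theorem, $k(\cdot)$ is bounded on a nonempty relatively open subset of $D$. It is constant near a point of that subset where it is largest. Thus it is constant on $D\cap U'$ for some nonempty open $U'\subset U$. On $D\cap U'$ the same test functions show that marks and stakes vary continuously.

Choose $f\in D\cap U'$ such that $x^*(f)$ is not a mark of $H_f$, if there is one. If there is none, choose any $f\in D\cap U'$. Since $x^*$ is continuous, in both cases there are an open ball $B\subset U'$ around $f$ and an open interval $J$ such that:

- $x^*(g)\in J$ for all $g\in B$;
- for $g\in D\cap B$ the stakes are uniformly bounded, and $H_g$ has no mark in $J$ except possibly $x^*(g)$.

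**b) On a slice, the value depends only on the quantile.** Let $\Sigma$ be the convex set of densities $f+\varphi'\in B$ with $\varphi\in C^1_c(J)$. If $g$ and $g+\varphi'$ lie in $\Sigma$ and have the same quantile $x$, then $\varphi(x)=0$. Apply (7) at points of $D$ tending to $g$. Its right side tends to zero, so $V(g+\varphi')\ge V(g)$, and equality holds by symmetry. Thus $V(g)=v(x^*(g))$ on $\Sigma$ for some function $v$.

**c) The function $v$ is constant.** If $g\in\Sigma$ has quantile $x$, and $\varphi\in C^1_c(J)$ equals $1$ near $x$, then $\varepsilon\mapsto x^*(g+\varepsilon\varphi')$ is $C^1$ near $0$, with derivative $-1/g(x)$ at $0$. Since $V$ is convex along this line, $v$ is locally Lipschitz on the open interval $x^*(\Sigma)$.

Let $v$ be differentiable at $x$. Choose $g_1,g_2\in\Sigma$ with quantile $x$ and $g_1(x)\ne g_2(x)$. The midpoint of $g_1+\varepsilon\varphi'$ and $g_2-\varepsilon\varphi'$ also has quantile $x$. Convexity gives
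$$0\le\varepsilon\,v'(x)\Big(\frac1{g_2(x)}-\frac1{g_1(x)}\Big)+o(\varepsilon)$$
for both signs of $\varepsilon$. So $v'=0$ almost everywhere, and $v$ is constant.

Now (7), applied to $\pm\varphi$, gives $\int H_f\varphi'=0$ for all small $\varphi\in C_c^1(J)$. The message chosen at $f$ is therefore also best at $f+\varphi'$. If $\varphi(x^*(f))\ne0$, these two densities have different quantiles, a contradiction.

**Remark.** We have counted what the center observes and have not optimized the strength of incentives. In our constructions the finest distinctions rest on stakes that are small compared with the range of the bonus. This would matter if the manager had to pay to learn $F$, a concern raised in [2, Part II, item 4]. We have also left open the exact constant in the logarithmic bound of item 2.
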